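# Minimax Function-on-Function Regression with Interaction between Mismeasured and Partially Replicated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the prediction of a functional response from the interaction of two independent functional predictors, when the coefficient lies in a ball of a reproducing kernel Hilbert space. The predictors carry independent additive error processes with unknown covariances. The rate stated for this model by Jin, Sun and Du cannot hold under their assumptions alone, because the coefficient need not be identified. We allow a second measurement of each predictor on any number of subjects and determine the minimax prediction risk up to constants, for all sample sizes, replicate numbers and error levels. The result requires fourth-moment bounds and a product basis with a monotone, summable spectrum. It covers tensor product kernels that are not aligned with the covariances, and noise-to-signal ratios that grow with frequency under doubling and summability conditions. For tensor product kernels with equally regular polynomial spectra and a fixed error level, replicating of order $n/\log n$ of the $n$ subjects is necessary and sufficient to match the rate with known error covariances. For the cubic spline kernel, with bounded noise-to-signal ratios and that many replicates, the earlier rate $n^{-4/5}$ improves to $(\log n/n)^{5/6}$ or better. For arbitrary kernels and bounded noise-to-signal ratios, we prove an upper bound that restores the earlier rate given of order $n$ replicates.

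**Key words and phrases:** Corrected least squares, Functional interaction, Function-on-function regression, Measurement errors, Minimax rate, Replicates, Tensor product.

## 1. Introduction

When two curves act jointly on a third, a natural model is

$$
Y(t)=\int_0^1\!\!\int_0^1X(r)Z(s)\beta_0(t,r,s)\,dr\,ds+\epsilon(t),\qquad t\in[0,1], \tag{1.1}
$$

with independent predictors $X$ and $Z$. Jin, Sun and Du (2023), henceforth JSD, studied (1.1) with $\beta_0$ in a reproducing kernel Hilbert space (RKHS). They allowed the predictors to be seen only through surrogates $U=X+\tau$ and $V=Z+\upsilon$. Their main theorem states that penalized least squares on the surrogates has excess risk of order $n^{-2\omega/(2\omega+1)}$, where $k^{-2\omega}$ is the eigenvalue decay of an operator combining the kernel with the covariance of the surrogates. They regard this rate as minimax.

The RKHS theory for error-free predictors goes back to Yuan and Cai (2010) and Cai and Yuan (2012), and was extended to functional responses by Lian (2015) and Sun et al. (2018). Lian showed that no smoothness in $t$ is needed when the response is fully observed. Interactions between functional predictors were also treated by Luo and Qi (2019) and, for reconstructed latent predictors, by Chou and Chiou (2026).

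Measurement errors in a functional predictor have been considered by Chakraborty and Panaretos (2017) and Jadhav and Ma (2020), among others. The closest sharp results are recent. Yan and Yao (2026) found the minimax rates, for scalar and functional responses, when one predictor is observed at random points with independent errors. Dang, Patil and Rinaldo (2026) found the minimax rates for learning the best predictor of a scalar response from Gaussian covariates with small isotropic errors. Neither work covers an interaction or an error process with a general unknown covariance. In deconvolution, rates that involve the size of a second sample for the errors are classical (Neumann, 1997; Johannes, 2009), as is the use of replicates (Delaigle, Hall and Meister, 2008).

In this paper, $X$ is measured twice on $N_x\ge0$ subjects and $Z$ on $N_z\ge0$ subjects. Our contributions are as follows.

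1. Under fourth-moment bounds and a product structure on the spectrum, Theorem 1 gives matching nonasymptotic upper and lower bounds in $n$, $N_x$, $N_z$ and the two error levels. It needs no polynomial eigenvalue decay, and the errors may be rougher than the predictors.
2. In that setting, an unknown error covariance costs only as much as a problem with one predictor. A vanishing fraction of replicates can therefore suffice, and we find the threshold for polynomial spectra. For the cubic spline kernel of JSD, the resulting rate is polynomially faster than theirs when the noise-to-signal ratios are bounded and there are enough replicates.
3. Without replicates, the theorem of JSD fails as stated (Proposition 1). For an arbitrary kernel and bounded noise-to-signal ratios, Theorem 2 recovers its rate in expectation from enough replicates, with no smoothing parameter other than the radius of the ball.

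Section 2 describes the data and Section 3 the estimator. Section 4 states the main results, Section 5 gives explicit rates, and Section 6 concludes. All proofs are in the Supplementary Material that follows the text.

## 2. Quadratic Function-on-Function Regression with Replicated Surrogates

Write $L^2=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $u,v\in L^2$ and $h\in L^2([0,1]^3)$, let

$$
\eta_h(u,v)=\iint u(r)v(s)h(\cdot,r,s)\,dr\,ds\in L^2 .
$$

Subjects are independent copies of

$$
Y=\eta_{\beta_0}(X,Z)+\epsilon,\quad U=X+\tau,\quad U'=X+\tau',\quad V=Z+\upsilon,\quad V'=Z+\upsilon'.
$$

The processes $X,Z,\tau,\tau',\upsilon,\upsilon',\epsilon$ are mutually independent, square-integrable random elements of $L^2$. The last five are centered, $\tau'$ has the law of $\tau$, and $\upsilon'$ has the law of $\upsilon$. We observe

$$
(Y_i,U_i,V_i),\ i\le n;\qquad (U_i,U_i'),\ i\le N_x;\qquad (V_i,V_i'),\ i\le N_z .
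$$

The design of JSD is $N_x=N_z=0$. We permit $N_x$ and $N_z$ to exceed $n$.

The operators $C_x=\mathbb E(X\otimes X)$, $\Sigma_x=\mathbb E(\tau\otimes\tau)$ and their counterparts $C_z,\Sigma_z$ are unknown. The predictors need not be centered, so the normalization by which JSD obtain main effects from (1.1) is allowed.

Let $K$ be a square-integrable kernel on $[0,1]^3$ with integral operator $L_K$. As in JSD, we identify its RKHS $\mathcal H$ with the range of $L_K^{1/2}$, so that $\mathcal H$ is separable and embeds compactly in $L^2([0,1]^3)$. Throughout,

$$
\|\beta_0\|_{\mathcal H}\le R,\qquad \mathbb E\|\epsilon\|^2\le M, \tag{2.1}
$$

for fixed $R,M>0$.

## 3. Estimation

For self-adjoint operators $A,B$ on $L^2$, put $[h,b]_{A,B}=\langle h,(I\otimes A\otimes B)b\rangle$, and abbreviate $[h,b]=[h,b]_{C_x,C_z}$. With $\tilde\tau_i=(U_i-U_i')/\sqrt2$, define

$$
\hat C_x=\frac1n\sum_{i\le n}U_i\otimes U_i-\frac1{N_x}\sum_{i\le N_x}\tilde\tau_i\otimes\tilde\tau_i ,
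$$

where the second sum is omitted if $N_x=0$. Define $\hat C_z$ in the same way. For a closed subspace $\mathcal F\subset\mathcal H$, let

$$
\hat\beta_{\mathcal F}\in\operatorname*{arg\,min}_{\beta\in\mathcal F,\ \|\beta\|_{\mathcal H}\le R}
\Big\{[\beta,\beta]_{\hat C_x,\hat C_z}-\frac2n\sum_{i\le n}\langle Y_i,\eta_\beta(U_i,V_i)\rangle\Big\}. \tag{3.1}
$$

The objective is continuous and the constraint set is compact in $L^2([0,1]^3)$, so a measurable minimizer exists.

Subtracting an estimated error covariance is the classical correction for attenuation (Fuller, 1987). Using a norm constraint to control the resulting nonconvex objective follows Loh and Wainwright (2012). In (3.1) we correct each factor separately, so that each error covariance is estimated as an operator in one variable. The estimator $\hat\beta_{\mathcal H}$ depends only on $K$, $R$ and the data.

## 4. Minimax Rate for Mean Prediction

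### 4.1 Notation and Excess Risk

For a random variable $W$, write $|W|_p=(\mathbb E|W|^p)^{1/p}$. With $\mathbb E^*$ denoting expectation over a new subject, the two excess risks are

$$
\mathcal E(\beta)=\mathbb E^*\|\eta_{\beta-\beta_0}(X,Z)\|^2=[\beta-\beta_0,\beta-\beta_0],\qquad
\mathcal E^m(\beta)=\mathbb E^*\|\eta_{\beta-\beta_0}(U,V)\|^2 .
$$

The main theorem of JSD concerns $\mathcal E^m$, and always $\mathcal E\le\mathcal E^m$. Let

$$
T=L_K^{1/2}\{I\otimes(C_x+\Sigma_x)\otimes(C_z+\Sigma_z)\}L_K^{1/2}
$$

have eigenvalues $\rho_1(T)\ge\rho_2(T)\ge\cdots$. The assumptions of JSD are:

- (C1) $K$ is symmetric, positive definite and square integrable.
- (C2) $\int\mathbb E\{\eta_h(U,V)(t)^4\}dt\le c\int[\mathbb E\{\eta_h(U,V)(t)^2\}]^2dt$ for all $h$.
- (C3) $\rho_k(T)\asymp k^{-2\omega}$.
- (C4) $\mathbb E\epsilon(t)^2$ is bounded.
- (C5) For each eigenpair $(\rho,\zeta)$ of $T$, the squared inner products of $L_K^{1/2}\zeta$ with $X\upsilon$, $\tau Z$ and $\tau\upsilon$ are at most $\rho$.

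These do not identify the model. The obstruction is of the kind described by Reiersøl (1950), and it persists in the presence of an interaction.

**Proposition 1.** *For every $\omega>1/2$, there are a tensor product kernel and two models satisfying (C1)–(C5) in which $(Y,U,V)$ has the same law, but whose coefficients differ. If $N_x=N_z=0$, then for every $n$ and every estimator $\tilde\beta$, we have $\mathbb P\{\mathcal E^m(\tilde\beta)\ge2\}\ge1/2$ in at least one of the models.*

### 4.2 Nonasymptotic Results

Fix $c_0\ge4$ and error levels $\delta_x,\delta_z\in[0,1]$. The letter $a$ ranges over $\{x,z\}$.

**(A1)** There are positive trace-class reference operators $\bar C_x,\bar C_z$ and sequences $(\psi_j^y)$, $(\psi_k^x)$, $(\psi_l^z)$ in $L^2$, orthonormal for $\langle\cdot,\cdot\rangle$, $\langle\cdot,\bar C_x\cdot\rangle$ and $\langle\cdot,\bar C_z\cdot\rangle$, respectively. With $\psi_{jkl}=\psi_j^y\otimes\psi_k^x\otimes\psi_l^z$, the functions $\rho_{jkl}^{1/2}\psi_{jkl}$ form an orthonormal basis of $\mathcal H$. The numbers $\rho_{jkl}>0$ are nonincreasing in each index.

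**(A2)** The noise-to-signal profiles $(g_k^a)_{k\ge1}$ are nondecreasing, with $g_1^a=1$ and $g_{2k}^a\le c_0g_k^a$, and $\kappa_0:=\sum_{j,k,l}\rho_{jkl}g_k^xg_l^z<\infty$.

**(A3)** For every finite sum $f=\sum_kf_k\psi_k^x$,

$$
c_0^{-1}\sum_kf_k^2\le|\langle X,f\rangle|_2^2\le|\langle X,f\rangle|_4^2\le c_0\sum_kf_k^2,
\qquad
|\langle\tau,f\rangle|_4^2\le c_0\delta_x\sum_kg_k^xf_k^2 ,
$$

and the analogous bounds hold for $Z$ and $\upsilon$.

Let $\mathcal P$ be the set of models satisfying (2.1) and (A3).

Assumption (A1) holds for every tensor product kernel $K^y\otimes K^x\otimes K^z$ with infinite-dimensional factors and all injective $\bar C_x,\bar C_z$. To see this, diagonalize the form $\langle\cdot,\bar C_a\cdot\rangle$ on $\mathcal H(K^a)$, as in Yuan and Cai (2010), and the $L^2$ inner product on $\mathcal H(K^y)$. If the eigenvalues are $\nu_k^a$ and $\mu_j$, then $\rho_{jkl}=\mu_j\nu_k^x\nu_l^z$. No alignment between kernel and covariance is involved. Section 5.2 gives an example that is not a tensor product. In (A3), the true covariances need not be diagonal in this basis. The choice $g^a\equiv1$ means that the noise-to-signal ratio is bounded.

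Let $m_x(\lambda)=\#\{k:\rho_{1k1}>\lambda\}$ and $m_z(\lambda)=\#\{l:\rho_{11l}>\lambda\}$. Define

$$
\Psi_0(\lambda)=\frac1n\sum_{(k,l):\,\rho_{1kl}>\lambda}(1+\delta_xg_k^x)(1+\delta_zg_l^z),
\qquad
\Psi_a(\lambda)=\delta_a^2\,g^a_{m_a(\lambda)}\min\Big\{1,\frac{m_a(\lambda)}{N_a}\Big\},
$$

where $g_0^a=0$ and the minimum equals one if $N_a=0$. Put $\Psi=\Psi_0+\Psi_x+\Psi_z$ and

$$
\lambda_*=\inf\{\lambda>0:\Psi(\lambda)\le\lambda\}. \tag{4.1}
$$

Let $\bar\Psi$ be $\Psi$ with the minimum replaced by $m_a(\lambda)/N_a$ whenever $N_a\ge1$. Finally, let $\mathcal F_\lambda=\operatorname{span}\{\psi_{jkl}:\rho_{jkl}>\lambda\}$.

**Theorem 1.** *Assume (A1) and (A2). There are $c,C>0$, depending only on $c_0,R,M,\kappa_0$ and $\rho_{122}$, such that the following hold for all $n\ge1$, $N_x,N_z\ge0$ and $\delta_x,\delta_z\in[0,1]$.*

*(a) Every estimator $\tilde\beta$ satisfies*

$$
\sup_{\mathcal P}\mathbb P\{\mathcal E(\tilde\beta)\ge c\lambda_*\}\ge1/8 .
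$$

*(b) Compute (3.1) with $\mathcal F=\mathcal F_{\lambda_*}$, discarding the replicates of predictor $a$ if $N_a<m_a(\lambda_*)$. Then*

$$
\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat\beta_{\mathcal F})\le C\lambda_* .
$$

*(c) With $\mathcal F=\mathcal H$ and all replicates used,*

$$
\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat\beta_{\mathcal H})\le C\inf_{0<\lambda\le\rho_{111}}\Big\{\lambda+\frac1\lambda\int_0^\lambda\bar\Psi(\mu)\,d\mu\Big\}.
$$

*If $g^x\equiv g^z\equiv1$, all three statements also hold for $\mathcal E^m$.*

Thus the minimax risk is of order $\lambda_*$. The term $\Psi_0$ is a sum over pairs of predictor frequencies. Its lower bound holds even when the laws of the predictors and errors are known. The terms $\Psi_x$ and $\Psi_z$ are the price of the unknown error covariances, and each involves the frequencies of only one predictor. The estimator in (b) uses the parameters that define $\mathcal P$, whereas the one in (c) uses only $K$ and $R$.

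The next result dispenses with (A1)–(A3) and applies to every kernel.

**Theorem 2.** *Assume (2.1), $\mathbb E\|X\|^2\vee\mathbb E\|Z\|^2\le c_0$, and $\rho_k(T)\le c_0k^{-2\omega}$ for some $\omega>0$. Suppose that for all $f\in L^2$,*

$$
|\langle X,f\rangle|_4^2\le c_0\langle f,C_xf\rangle,\qquad|\langle\tau,f\rangle|_4^2\le c_0\delta_x\langle f,C_xf\rangle, \tag{4.2}
$$

*and likewise for $Z$ and $\upsilon$. Let $q=\max\{2\omega/(2\omega+1),1/2\}$. Put $r_a=(\delta_a^2/N_a)^q$ if $N_a\ge1$, and $r_a=\delta_a^2$ if $N_a=0$. Then*

$$
\mathbb E\,\mathcal E^m(\hat\beta_{\mathcal H})\le C\,(n^{-q}+r_x+r_z),
$$

*where $C$ depends only on $c_0,\omega,R,M$ and $K$.*

Taking $h(t,r,s)=f_1(r)f_2(s)$ in (C2) gives fourth-moment bounds for $U$ and $V$ separately. By Jensen's inequality, (4.2) then holds with $\delta_a=1$ and a suitable $c_0$ whenever $\Sigma_a$ is dominated by a multiple of $C_a$. Theorem 2 therefore yields the rate of JSD once $N_a\gtrsim\delta_a^2n$, and also in the error-free case. It requires neither (C5) nor knowledge of $\omega$.

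## 5. Explicit Rates

### 5.1 Tensor Product Kernels

Let $q(\omega)=2\omega/(2\omega+1)$. For $0<v\le1$, define

$$
\varphi(v;\omega,\omega')=
\begin{cases}
v^{\,q(\omega\wedge\omega')},&\omega\ne\omega',\\
\{v\log(e/v)\}^{q(\omega)},&\omega=\omega',
\end{cases}
$$

and set $\varphi(0;\omega,\omega')=0$.

**Corollary 1.** *In Theorem 1, let $\rho_{jkl}=\mu_j\nu_k^x\nu_l^z$, where $\sum_j\mu_j<\infty$ and $\nu_k^a\asymp k^{-2\omega_a}$. Let $g_k^a=k^{2\gamma_a}$, where $\gamma_a\ge0$ and $\tilde\omega_a:=\omega_a/(2\gamma_a+1)>1/2$. Then the minimax risk is of order*

$$
\begin{aligned}
&\varphi\big(\tfrac1n;\omega_x,\omega_z\big)+\varphi\big(\tfrac{\delta_x}n;\tilde\omega_x,\omega_z\big)
+\varphi\big(\tfrac{\delta_z}n;\omega_x,\tilde\omega_z\big)+\varphi\big(\tfrac{\delta_x\delta_z}n;\tilde\omega_x,\tilde\omega_z\big)\\
&\qquad+\sum_a\min\Big\{\delta_a^{2\omega_a/(\omega_a+\gamma_a)},\ (\delta_a^2/N_a)^{q(\tilde\omega_a)}\Big\},
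\end{aligned} \tag{5.1}
$$

*where the second entry of the minimum is infinite if $N_a=0$. The estimator $\hat\beta_{\mathcal H}$ attains (5.1) if the replicates of predictor $a$ are discarded when the first entry is the smaller one. If $\delta_x=\delta_z=1$, nothing need be discarded.*

For $\delta_x=\delta_z=1$, the rate reduces to

$$
\varphi(1/n;\tilde\omega_x,\tilde\omega_z)+(N_x\vee1)^{-q(\tilde\omega_x)}+(N_z\vee1)^{-q(\tilde\omega_z)} .
$$

If $\tilde\omega_x=\tilde\omega_z$, the first term is attained exactly when $N_x,N_z\gtrsim n/\log n$. If $\tilde\omega_x<\tilde\omega_z$, it is attained exactly when $N_x\gtrsim n$ and $N_z\gtrsim n^{q(\tilde\omega_x)/q(\tilde\omega_z)}$.

White errors of variance $1/m$ correspond to $\delta_x=1/m$, with $2\gamma_x$ the decay exponent of an aligned covariance. The expression $(\delta_x/n)^{q(\tilde\omega_x)}$ is then the discretization term that Yan and Yao (2026) obtain for one predictor sampled at $m$ points, although the sampling models differ.

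**Corollary 2.** *Let $K$ be the tensor product of three cubic spline kernels, let $\bar C_x,\bar C_z$ be any injective covariance operators, and let $g^x\equiv g^z\equiv1$. Then every model in $\mathcal P$ satisfies (C3) with $\omega=2$, so the rate of JSD is $n^{-4/5}$. For $n\ge2$, however,*

$$
\sup_{\mathcal P}\mathbb E\,\mathcal E^m(\hat\beta_{\mathcal H})\le C\big\{(\log n/n)^{5/6}+(N_x\vee1)^{-5/6}+(N_z\vee1)^{-5/6}\big\}.
$$

Replicating of order $n^{24/25}$ subjects thus gives $n^{-4/5}$, and any larger order improves on it. In the error-free case, a gain of this kind can already be deduced from Lian (2015).

### 5.2 An Isotropic Sobolev Kernel

Let $\phi_1=1$ and $\phi_k(t)=\sqrt2\cos\{(k-1)\pi t\}$ for $k\ge2$. Write $\phi_{jkl}=\phi_j\otimes\phi_k\otimes\phi_l$.

**Corollary 3.** *Let $\|h\|_{\mathcal H}^2=\sum(j^{2\alpha}+k^{2\alpha}+l^{2\alpha})\langle h,\phi_{jkl}\rangle^2$ with $\alpha>3/2$, and let $\bar C_a\phi_k=k^{-2b}\phi_k$ with $b>1/2$. If $g^a\equiv1$ and $\delta_a=1$, the minimax risk for both $\mathcal E$ and $\mathcal E^m$ is of order*

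$$
n^{-\frac{\alpha+2b}{\alpha+2b+1}}+\sum_a(N_a\vee1)^{-\frac{2\alpha+2b}{2\alpha+2b+1}},
$$

*and $\hat\beta_{\mathcal H}$ attains it.*

Here a polynomially small fraction of replicates suffices for both predictors. For $\alpha=2$ and $b=1$, the threshold is $N_a\asymp n^{14/15}$.

## 6. Conclusion

Under (A1)–(A3), the fixed point (4.1) describes the minimax risk of the interaction model, from error-free predictors to rough, unreplicated errors. It separates the cost of the regression, which involves both predictors, from the cost of learning each error covariance, which involves one.

Some restrictions remain. Our estimator differs from that of JSD and uses the radius $R$. It also relies on independence between the two predictors and between their errors. We prove no matching lower bound for kernels outside (A1). With unbounded noise-to-signal ratios, our upper bounds concern $\mathcal E$ only. Curves are assumed to be observed on their whole domain.

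## Supplementary Material

### S1. Proof of Proposition 1

Let $K=\sum(jkl)^{-2\omega}\phi_{jkl}\otimes\phi_{jkl}$, and let $(\xi_k)_{k\ge0}$ and $(\xi_l')_{l\ge1}$ be independent random signs. Put $V=Z=\sum_ll^{-1}\xi_l'\phi_l$ and

$$
U=(2\xi_0+\xi_1+\xi_2)\phi_1+(\xi_1-\xi_2)\phi_2+\sum_{k\ge3}k^{-1}\xi_k\phi_k .
$$

Define the two models by

$$
\tau^+=\xi_1(\phi_1+\phi_2),\quad\tau^-=\xi_2(\phi_1-\phi_2),\quad X^\pm=U-\tau^\pm,\quad\beta^\pm=\phi_{111}\pm\phi_{121},
$$

with a common $\epsilon$ satisfying (C4). In each model $X^\pm$ is independent of $\tau^\pm$, and $\langle X^\pm,\phi_1\pm\phi_2\rangle=2\xi_0$. Hence $Y=2\xi_0\xi_1'+\epsilon$ in both.

Condition (C1) is clear. Condition (C2) holds with $c=9$ by Khintchine's inequality for bilinear forms in independent signs.

The covariance of $U$ is diagonal, with entries $\sigma_1=6$, $\sigma_2=2$ and $\sigma_k=k^{-2}$ for $k\ge3$. So $T$ has eigenfunctions $\phi_{jkl}$ and eigenvalues $(jkl)^{-2\omega}\sigma_kl^{-2}$. Since $\sum_{k,l}(kl)^{-1-1/\omega}<\infty$, the number of eigenvalues above a small $\lambda$ is of order $\lambda^{-1/(2\omega)}$. This is (C3).

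For (C5), only the term $\tau Z$ is nonzero. For every $t$,

$$
\Big(\iint\tau^\pm Z\,L_K^{1/2}\phi_{jkl}\,dr\,ds\Big)^2\le2(jkl)^{-2\omega}l^{-2}\mathbf 1\{k\le2\}\le(jkl)^{-2\omega}\sigma_kl^{-2}.
$$

Thus (C5) holds pointwise in $t$, and hence also after integration in $t$.

Finally, $\mathbb E\|\eta_{\beta^+-\beta^-}(U,V)\|^2=8$. The two risks of any function therefore sum to at least $4$, so one of them is at least $2$. The data have the same law in both models, which proves the claim. ∎

### S2. An Oracle Inequality

Let $(e_i)$ be an orthonormal basis of $\mathcal H$, and put $\kappa(u,v)=\sum_i\|\eta_{e_i}(u,v)\|^2$. For $\lambda>0$, let

$$
\|h\|_\lambda^2=[h,h]+\lambda\|h\|_{\mathcal H}^2,\qquad B_\lambda=\{h\in\mathcal F:\|h\|_\lambda\le1\}.
$$

Define the joint and marginal leverages

$$
\ell(u,v)=\sup_{h\in B_\lambda}\|\eta_h(u,v)\|^2,\qquad\ell_x(u)=\sup_{h\in B_\lambda}\mathbb E\|\eta_h(u,Z)\|^2 .
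$$

Put $D=|\ell(U,V)|_2$ and

$$
D_x=|\ell_x(\tau)|_2/N_x\quad(N_x\ge1),\qquad D_x=\sup_{h\in B_\lambda}[h,h]_{\Sigma_x,C_z}\quad(N_x=0).
$$

Define $D_z$ symmetrically, and let $\pi_n=n^{-1}+\sum_a\delta_a^2/(N_a\vee1)$.

**Lemma 1.** *Assume (2.1) and*

$$
|\kappa(U,V)|_2\le\kappa_1,\quad|\kappa(\tau,V)|_2\le\kappa_1\delta_x,\quad|\kappa(U,\upsilon)|_2\le\kappa_1\delta_z,\quad|\kappa(\tau,\upsilon)|_2\le\kappa_1\delta_x\delta_z. \tag{S.1}
$$

*Let $\bar\beta$ be the projection of $\beta_0$ onto $\mathcal F$ in $\mathcal H$. For every $\lambda>0$,*

$$
\mathbb E\,\mathcal E(\hat\beta_{\mathcal F})\le3\mathcal E(\bar\beta)+C\big(\lambda+\pi_n+D/n+\delta_xD_x+\delta_zD_z\big),
$$

*where $C$ depends only on $R,M$ and $\kappa_1$.*

**Proof.** *Step 1: the basic inequality.* Write $\hat\beta=\hat\beta_{\mathcal F}$ and $\Delta_a=\hat C_a-C_a$. By independence, $\mathbb E\langle Y,\eta_h(U,V)\rangle=[h,\beta_0]$. Let

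$$
\mathbb G(h)=n^{-1}\sum_i\langle Y_i,\eta_h(U_i,V_i)\rangle-[h,\beta_0].
$$

Compare the objective (3.1) at $\hat\beta$ and $\bar\beta$. With $h=\hat\beta-\bar\beta$ and $b=\hat\beta+\bar\beta$, this gives

$$
\mathcal E(\hat\beta)\le\mathcal E(\bar\beta)+2\mathbb G(h)-[h,b]_{\Delta_x,C_z}-[h,b]_{C_x,\Delta_z}-[h,b]_{\Delta_x,\Delta_z}. \tag{S.2}
$$

Let $S_0$ be the dual norm of $\mathbb G$ on $(\mathcal F,\|\cdot\|_\lambda)$. Let $S_x$ and $S_z$ be the Hilbert–Schmidt norms of the first two bilinear forms in (S.2) on $(\mathcal F,\|\cdot\|_\lambda)\times\mathcal H$. Let $S_{xz}$ be that of the third on $\mathcal H\times\mathcal H$. Bounding fluctuations in this norm is as in Cai and Yuan (2012) and Lian (2015).

Since $\|h\|_{\mathcal H},\|b\|_{\mathcal H}\le2R$, we have, with $S=S_0+RS_x+RS_z$,

$$
\mathcal E(\hat\beta)\le\mathcal E(\bar\beta)+2S\|h\|_\lambda+4R^2S_{xz}.
$$

Now use $2S\|h\|_\lambda\le4S^2+\|h\|_\lambda^2/4$ and $\|h\|_\lambda^2\le2\mathcal E(\hat\beta)+2\mathcal E(\bar\beta)+4\lambda R^2$. We obtain

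$$
\mathcal E(\hat\beta)\le3\mathcal E(\bar\beta)+8S^2+2\lambda R^2+8R^2S_{xz}. \tag{S.3}
$$

*Step 2: the linear term.* A centered average of $N$ copies of a Hilbert-valued variable $W$ has second moment at most $\mathbb E\|W\|^2/N$. Also, $\kappa$ and $\ell$ are convex in each argument. By Jensen's inequality, replacing $U$ by $X$ or $V$ by $Z$ does not increase their $|\cdot|_2$ norms. Since $\mathbb E(\|Y\|^2\mid X,Z,U,V)\le M+R^2\kappa(X,Z)$,

$$
\mathbb ES_0^2\le n^{-1}\mathbb E\{\|Y\|^2\ell(U,V)\}\le(M+R^2\kappa_1)D/n .
$$

*Step 3: one estimated factor.* Write $\Delta_x=A_1+A_2$, where $A_1$ is the centered average of the $U_i\otimes U_i$. If $N_x\ge1$, then $-A_2$ is the centered average of the $\tilde\tau_i\otimes\tilde\tau_i$. Otherwise $A_2=\Sigma_x$.

For fixed $u$, the form $[\cdot,\cdot]_{u\otimes u,C_z}$ has squared Hilbert–Schmidt norm

$$
\sum_i\sup_{h\in B_\lambda}\{\mathbb E\langle\eta_h(u,Z),\eta_{e_i}(u,Z)\rangle\}^2\le\ell_x(u)\,\mathbb E\kappa(u,Z).
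$$

So a centered average of $N$ copies of $\xi\otimes\xi$ contributes a second moment of at most $|\ell_x(\xi)|_2|\kappa(\xi,Z)|_2/N$.

For $\xi=U$, this is at most $\kappa_1D/n$, because $\ell_x(U)\le\mathbb E\{\ell(U,Z)\mid U\}$. For $\xi=\tilde\tau=(\tau-\tau')/\sqrt2$, it is at most $4\kappa_1\delta_xD_x$. Indeed, $\ell_x^{1/2}$ is a seminorm, so $\ell_x(\tilde\tau)\le\ell_x(\tau)+\ell_x(\tau')$, and the same applies to $\kappa$.

If $N_x=0$, the Cauchy–Schwarz inequality bounds the squared norm of $[\cdot,\cdot]_{\Sigma_x,C_z}$ by $D_x\mathbb E\kappa(\tau,Z)\le\kappa_1\delta_xD_x$. In all cases,

$$
\mathbb ES_x^2\le2\kappa_1D/n+8\kappa_1\delta_xD_x ,
$$

and the same holds for $S_z$.

*Step 4: two estimated factors.* Decompose $\Delta_z$ in the same way. It is independent of $\Delta_x$. The form $[\cdot,\cdot]_{u\otimes u,v\otimes v}$ on $\mathcal H$ is positive with trace $\kappa(u,v)$, so its Hilbert–Schmidt norm is at most $\kappa(u,v)$.

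Take one piece of $\Delta_x$, built from $N$ copies of $\xi$, and one piece of $\Delta_z$, built from $N'$ copies of $\xi'$. Apply the variance bound to each factor in turn, conditionally on the other. For a deterministic piece, use Jensen's inequality and count it as one copy. The resulting form has second moment at most $|\kappa(\xi,\xi')|_2^2/(NN')$. Summing over the four pairs gives

$$
\mathbb ES_{xz}\le\kappa_1\prod_a\big\{n^{-1/2}+2\delta_a(N_a\vee1)^{-1/2}\big\}\le4\kappa_1\pi_n .
$$

Substituting these bounds in (S.3) completes the proof. ∎

### S3. Proof of Theorem 1(b) and (c)

Write $u_k=\langle u,\psi_k^x\rangle$ and $v_l=\langle v,\psi_l^z\rangle$. For $h=\sum\theta_{jkl}\psi_{jkl}\in\mathcal H$,

$$
\|\eta_h(u,v)\|^2=\sum_j\Big(\sum_{k,l}\theta_{jkl}u_kv_l\Big)^2,\qquad\|h\|_{\mathcal H}^2=\sum\theta_{jkl}^2/\rho_{jkl}.
$$

By (A3) and independence,

$$
c_0^{-2}\sum\theta_{jkl}^2\le[h,h]\le c_0^2\sum\theta_{jkl}^2. \tag{S.4}
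$$

This holds first for finite sums, and then on $\mathcal H$ by continuity.

Next, $\kappa(u,v)=\sum\rho_{jkl}u_k^2v_l^2$. The scores satisfy

$$
|\langle U,\psi^x_k\rangle|_4^2\le2c_0(1+\delta_xg_k^x)\le4c_0g_k^x,\qquad|\langle\tau,\psi^x_k\rangle|_4^2\le c_0\delta_xg_k^x .
$$

Hence (S.1) holds with $\kappa_1=16c_0^2\kappa_0$.

Put $w_{kl}=\mathbf 1\{\rho_{1kl}>\lambda\}$ if $\mathcal F=\mathcal F_\lambda$, and $w_{kl}=\min(1,\rho_{1kl}/\lambda)$ if $\mathcal F=\mathcal H$. By (S.4) and monotonicity in $j$, every $h\in B_\lambda$ satisfies $\sum\theta_{jkl}^2/w_{kl}\le c_0^2$, where terms with $w_{kl}=0$ are absent. The Cauchy–Schwarz inequality and $w_{kl}\le w_{k1}$ give

$$
\ell(u,v)\le c_0^2\sum_{k,l}w_{kl}u_k^2v_l^2,
$$

$$
\ell_x(u)\le c_0\sup_{B_\lambda}\sum_{j,l}\Big(\sum_k\theta_{jkl}u_k\Big)^2\le c_0^3\sum_kw_{k1}u_k^2 .
$$

Also $[h,h]_{\Sigma_x,C_z}\le c_0^2\delta_x\sum g_k^x\theta_{jkl}^2$. Consequently,

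$$
D\le4c_0^4\sum_{k,l}w_{kl}(1+\delta_xg_k^x)(1+\delta_zg_l^z),\qquad
D_x\le c_0^4\delta_x\times\begin{cases}N_x^{-1}\sum_kw_{k1}g_k^x,&N_x\ge1,\\ \sup_kw_{k1}g_k^x,&N_x=0.\end{cases} \tag{S.5}
$$

For the indicator weights, (S.5) yields $D/n+\sum_a\delta_aD_a\le C\bar\Psi(\lambda)$.

*Part (b).* The function $\Psi$ is nonincreasing and right-continuous. It vanishes at $\rho_{111}$ and is at least $1/n$ below that point. Hence $0<\lambda_*\le\rho_{111}$ and $\Psi(\lambda_*)\le\lambda_*$.

Replacing $N_a$ by zero when $N_a<m_a(\lambda_*)$ leaves $\Psi(\lambda_*)$ unchanged and makes $\bar\Psi(\lambda_*)$ equal to it. If $\lambda_*<\rho_{111}$, then $\pi_n\le\bar\Psi(\lambda_*)$. Otherwise $\pi_n\le3\le3\lambda_*/\rho_{122}$. By (S.4), $\mathcal E(\bar\beta)\le c_0^2R^2\lambda_*$. Lemma 1 with $\lambda=\lambda_*$ proves (b).

*Part (c).* Now $\bar\beta=\beta_0$ and $w_{kl}=\lambda^{-1}\int_0^\lambda\mathbf 1\{\rho_{1kl}>\mu\}\,d\mu$. The bounds in (S.5) are sublinear in $w$, so

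$$
D/n+\sum_a\delta_aD_a\le C\lambda^{-1}\int_0^\lambda\bar\Psi(\mu)\,d\mu .
$$

Moreover, $\pi_n\le\bar\Psi(\mu)$ for $\mu<\rho_{111}$. Lemma 1 proves (c).

If $g^x\equiv g^z\equiv1$, then (A3) and (S.4) give $\mathcal E^m\le4c_0^4\mathcal E$ on $\mathcal H$. Together with $\mathcal E\le\mathcal E^m$, this gives the last assertion of the theorem. ∎

### S4. Proof of Theorem 1(a)

Even with Gaussian predictors and errors, the response is not conditionally Gaussian given the surrogates, because it contains the product of two unobserved components. The following lemma shows that the information about a coefficient is nevertheless bounded by a constant times the product of the two reliability ratios.

**Lemma 2.** *Let $A,A',B,B'$ be independent finite-dimensional standard Gaussian vectors, and let $\chi\sim N(0,1)$ be independent of them. For $p_k,q_l\in(0,1]$, put*

$$
X_k=\sqrt{p_k}A_k+\sqrt{1-p_k}A_k',\qquad Z_l=\sqrt{q_l}B_l+\sqrt{1-q_l}B_l',\qquad y=\sum_{k,l}\theta_{kl}X_kZ_l+\chi .
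$$

*If $\sum_{k,l}\theta_{kl}^2/(p_kq_l)\le1$, the Fisher information about $\theta_{kl}$ in $(y,A,B)$ is at most $47p_kq_l$.*

**Proof.** Let $W=\sum\theta_{kl}X_kZ_l$. Let $\mathfrak n$ be the standard normal density, and let $\mathbb E'$ integrate over $(A',B')$. The conditional density of $y$ given $(A,B)$ is $f_\theta=\mathbb E'\mathfrak n(y-W)$.

The $j$th derivative of $\mathfrak n(y-W)$ in $W$ is $H_j(y-W)\mathfrak n(y-W)$, where $H_j$ is the $j$th Hermite polynomial. These derivatives are bounded, which justifies differentiating under $\mathbb E'$ and integrating by parts.

Fix $(k,l)$, and abbreviate $p=p_k$, $q=q_l$, $\bar p=1-p$ and $\bar q=1-q$. Put

$$
W^x=\frac{\partial W}{\partial X_k}=\sum_{l'}\theta_{kl'}Z_{l'},\qquad W^z=\frac{\partial W}{\partial Z_l}=\sum_{k'}\theta_{k'l}X_{k'} .
$$

Gaussian integration by parts gives $\mathbb E'(X_kF)=\mathbb E'(\sqrt pA_kF+\bar p\,\partial F/\partial X_k)$, and similarly for $Z_l$. Applying both identities,

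$$
\frac{\partial f_\theta}{\partial\theta_{kl}}=\mathbb E'\{X_kZ_lH_1(y-W)\mathfrak n(y-W)\}=\mathbb E'\Big\{\sum_{j=1}^3\Xi_jH_j(y-W)\mathfrak n(y-W)\Big\},
$$

where

$$
\Xi_1=\sqrt{pq}A_kB_l,\qquad\Xi_2=\sqrt p\,\bar qA_kW^z+\bar p\sqrt qB_lW^x+\bar p\bar q\,\theta_{kl},\qquad\Xi_3=\bar p\bar q\,W^xW^z .
$$

The score is therefore $\mathbb E\{\sum_j\Xi_jH_j(\chi)\mid y,A,B\}$. By Jensen's inequality and the orthogonality of Hermite polynomials, its second moment is at most $\sum_jj!\,\mathbb E\Xi_j^2$.

The hypothesis implies that $\theta_{kl}^2\le pq$. It also implies that $W^x$ and $W^z$ are independent centered Gaussian variables with variances at most $p$ and $q$. Hence

$$
\mathbb E\Xi_1^2=pq,\qquad|\Xi_2|_2\le(1+2\sqrt3)\sqrt{pq},\qquad\mathbb E\Xi_3^2\le pq .
$$

The sum is less than $47pq$. ∎

We now prove (a). Put $\lambda=\min(\lambda_*,\rho_{122})/2$. Then $\lambda\ge\rho_{122}\lambda_*/(2\kappa_0)$, $\Psi(\lambda)>\lambda$ and $m_x(\lambda),m_z(\lambda)\ge2$. At least one of $\Psi_0(\lambda),\Psi_x(\lambda),\Psi_z(\lambda)$ exceeds $\lambda/3$. Below, $c_1\in(0,1]$ is a sufficiently small constant depending only on $c_0,R,M$ and $\kappa_0$.

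*Gaussian submodels.* Let $m=m_x(\lambda)$. A centered Gaussian process with covariance $\bar C_x$ can be written as

$$
X=\sum_{k\le m}X_k\bar C_x\psi_k^x+X^\perp,
$$

where the scores $X_k=\langle X,\psi_k^x\rangle$ are independent $N(0,1)$ and independent of $X^\perp$.

We keep $X^\perp$ and allow $(X_k)_{k\le m}$ to have any centered Gaussian law with covariance between $I/2$ and $3I/2$. We take $\tau=\sum_{k\le m}\tau_k\bar C_x\psi_k^x$, with a centered Gaussian score vector whose covariance is at most $2\delta_x\operatorname{diag}(g_k^x)$. We treat $Z$ and $\upsilon$ in the same way. Since $2\sqrt3<c_0$, (A3) holds.

Take $\epsilon=\sqrt M\chi\psi_1^y$ with $\chi\sim N(0,1)$. The coefficients used below involve only the retained scores. So $X^\perp$ and $Z^\perp$ are ancillary and independent of everything else, and we ignore them.

In these models $C_a\succeq\bar C_a/2$. If $\beta_0=\sum\theta_{jkl}\psi_{jkl}$, Bessel's inequality gives

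$$
\mathcal E(\tilde\beta)\ge\tfrac14\sum(\tilde\theta_{jkl}-\theta_{jkl})^2,\qquad\tilde\theta_{jkl}=[\tilde\beta,\psi_{jkl}]_{\bar C_x,\bar C_z}. \tag{S.6}
$$

*Reduction to testing.* We use Assouad's method (Tsybakov, 2009, Chapter 2). Suppose a family of these models is indexed by signs $s_i$, with certain coefficients equal to $s_i\vartheta_i$, where $\vartheta_i>0$. Suppose also that changing one sign changes the law of the data by at most $1/2$ in total variation.

Let $\Theta=\sum_i\vartheta_i^2$ and $L=\sum_i\vartheta_i^2\mathbf 1\{\operatorname{sign}\tilde\theta_i\ne s_i\}$. Under uniformly random signs, $\mathbb EL\ge\Theta/4$. Since $L\le\Theta$, we get $\mathbb P(L\ge\Theta/8)\ge1/8$. By (S.6), some model in the family has

$$
\mathbb P\{\mathcal E(\tilde\beta)\ge\Theta/32\}\ge1/8 .
$$

It remains to construct such a family with $\Theta\ge c\lambda$.

*Case 1: $\Psi_0(\lambda)>\lambda/3$.* Use standard Gaussian predictor scores and independent error scores with variances $2\delta_xg_k^x$ and $2\delta_zg_l^z$. Put $p_k=(1+\delta_xg_k^x)^{-1}$ and $q_l=(1+\delta_zg_l^z)^{-1}$. For pairs with $\rho_{1kl}>\lambda$, let

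$$
\vartheta_{kl}^2=\frac{c_1\lambda}{np_kq_l\Psi_0(\lambda)},\qquad\beta_0=\sum s_{kl}\vartheta_{kl}\psi_{1kl}.
$$

Then $\Theta=c_1\lambda$, $\|\beta_0\|_{\mathcal H}^2\le c_1\le R^2$, and $np_kq_l\vartheta_{kl}^2\le3c_1$. Since $\rho_{1kl}/(p_kq_l)\le4\kappa_0$, we also have

$$
\sum\vartheta_{kl}^2/(p_kq_l)\le4\kappa_0c_1\le M .
$$

Subjects with $i>n$ carry no information about the signs. Reveal both replicates of both predictors for the first $n$ subjects. The differences of replicates are independent of the averages and of the response, and their law is fixed. The standardized scores of the averages are the vectors $A,B$ of Lemma 2, with $y=\langle Y,\psi_1^y\rangle/\sqrt M$.

The lemma applies along the whole segment joining two neighboring sign vectors. Integrating $\partial\sqrt{f_\theta}/\partial\theta_{kl}$ along it bounds the squared $L^2$ distance between the root densities of one subject by $47p_kq_l\vartheta_{kl}^2/M$. For $n$ subjects the bound is $141c_1/M$. Total variation is at most the square root of this quantity, hence at most $1/2$.

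*Case 2: $\Psi_x(\lambda)>\lambda/3$.* Write $\delta=\delta_x>0$ and $g=g^x$. The assumption of this case, together with $\lambda<\rho_{1m1}\le\kappa_0/g_m$, gives

$$
\lambda<3\delta^2g_m,\qquad N_x\lambda\le3\delta^2mg_m,\qquad\lambda^2<3\kappa_0\delta^2. \tag{S.7}
$$

Let $J=\{k:m/2<k\le m\}$. Then $1\notin J$, $|J|\ge m/2$, and $g_k\ge g_m/c_0$ on $J$. Let $\mathbf d\in\mathbb R^m$ have entries $d_k=s_k(c_1\lambda/|J|)^{1/2}$ on $J$ and zero elsewhere, so that $\|\mathbf d\|^2=c_1\lambda$.

For independent standard Gaussian $\xi_1,\dots,\xi_m$, set

$$
X_1=\xi_1-\sum_{k\in J}d_k\xi_k,\qquad X_k=\xi_k\quad(2\le k\le m).
$$

With $\mathbf e_k$ the coordinate vectors, this score vector has covariance $I+E$, where

$$
E=\|\mathbf d\|^2\mathbf e_1\mathbf e_1^\top-\mathbf e_1\mathbf d^\top-\mathbf d\mathbf e_1^\top .
$$

Let the scores of $\tau$ have covariance $G-E$, where $G=\delta\operatorname{diag}(g_1,\dots,g_m)$. By (S.7) and $\lambda\le\kappa_0$,

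$$
\|E\|\le\sqrt{c_1\kappa_0}+c_1\kappa_0\le\tfrac12,
$$

$$
\|G^{-1/2}EG^{-1/2}\|\le\frac{\|\mathbf d\|^2}\delta+\frac1\delta\Big(\sum_{k}\frac{d_k^2}{g_k}\Big)^{1/2}\le c_1\sqrt{3\kappa_0}+\sqrt{3c_0c_1}\le\tfrac12 .
$$

So both covariances are admissible. Let $Z$ have standard Gaussian scores, let $\upsilon=0$, and put

$$
\beta_0=b_0\Big(\psi_{111}+\sum_{k\in J}d_k\psi_{1k1}\Big),\qquad b_0^2=\frac{R^2}{1+1/\rho_{111}} .
$$

Then $\|\beta_0\|_{\mathcal H}\le R$ and $\Theta=b_0^2c_1\lambda\ge c\lambda$. Moreover,

$$
Y=b_0\xi_1Z_1\psi_1^y+\epsilon .
$$

Reveal $\xi_1$, $Z$ and $\epsilon$ for all subjects. The score vector of $U$ has covariance $I+G$, and its covariance with $\xi_1$ is $\mathbf e_1$. Neither depends on the signs, so subjects without a replicate of $X$ carry no information.

For a replicated subject, given $\xi_1$, the score vectors of $(U-U')/\sqrt2$ and $(U+U')/\sqrt2$ are independent and Gaussian. Their means do not depend on the signs, and their covariances are

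$$
G-E\qquad\text{and}\qquad2(I+E-\mathbf e_1\mathbf e_1^\top)+G-E .
$$

Both dominate $G/2$, because $I+E-\mathbf e_1\mathbf e_1^\top$ is the conditional covariance of the scores of $X$. Changing $s_k$ changes each of them by $\pm\Delta$, where $\Delta=2d_k(\mathbf e_1\mathbf e_k^\top+\mathbf e_k\mathbf e_1^\top)$.

Consider two Gaussian laws with equal means and covariances $\Omega,\Omega'\succeq G/2$ that differ by $\pm\Delta$. The sum of their two Kullback–Leibler divergences is

$$
\tfrac12\operatorname{tr}(\Omega^{-1}\Delta\Omega'^{-1}\Delta)\le2\operatorname{tr}(G^{-1}\Delta G^{-1}\Delta)=\frac{16d_k^2}{\delta^2g_k}.
$$

By (S.7), the divergence for the whole sample is at most $32N_xd_k^2/(\delta^2g_k)\le192c_0c_1$. Pinsker's inequality bounds the total variation by $1/2$.

The case $\Psi_z(\lambda)>\lambda/3$ is symmetric. ∎

### S5. Proof of Theorem 2

By (4.2), $\Sigma_a\preceq c_0\delta_aC_a$. Hence $\mathcal E^m\le(1+c_0)^2\mathcal E$, and it suffices to bound $\mathcal E$.

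Suppose $|\langle\xi,f\rangle|_4^2\le\varsigma\langle f,C_xf\rangle$ for all $f$. For a bounded linear map $L$ into a separable Hilbert space, expanding in a basis and using Minkowski's inequality gives

$$
\big|\,\|L\xi\|^2\big|_2\le\varsigma\,\mathbb E\|LX\|^2. \tag{S.8}
$$

Let $\xi'$ be independent of $\xi$ and satisfy the analogous bound for $C_z$ with constant $\varsigma'$. Apply (S.8) conditionally on $\xi'$, and then apply its analogue to the map $v\mapsto(I\otimes C_x^{1/2})\int h(\cdot,\cdot,s)v(s)\,ds$. This yields

$$
\big|\,\|\eta_h(\xi,\xi')\|^2\big|_2\le\varsigma\varsigma'[h,h]. \tag{S.9}
$$

We may take $\varsigma=4c_0$ for $\xi=X$ or $U$, and $\varsigma=c_0\delta_x$ for $\xi=\tau$.

*The case $\omega>1/2$.* Choose $(e_i)$ to diagonalize $[\cdot,\cdot]$ on $\mathcal H$. The ordered positive values $\rho_i'=[e_i,e_i]$ satisfy $\rho_i'\le\rho_i(T)$, so (S.9) gives (S.1). Also,

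$$
\ell(u,v)\le\sum_i\frac{\|\eta_{e_i}(u,v)\|^2}{\rho_i'+\lambda},\qquad\sum_i\frac{\rho_i'}{\rho_i'+\lambda}\le C\lambda^{-1/(2\omega)} .
$$

It follows that $D\le C\lambda^{-1/(2\omega)}$, and that $D_a\le C\delta_a\lambda^{-1/(2\omega)}/N_a$ if $N_a\ge1$. If $N_a=0$, then $D_a\le c_0\delta_a$. Lemma 1 with $\lambda=n^{-q}+\sum_{a:N_a\ge1}r_a$ gives the claim.

*The case $\omega\le1/2$.* Use (S.2) with $\bar\beta=\beta_0$. The $L^2$ norms of $h$ and $b$ are bounded by a constant. By (S.8) with $L=I$, the variables $\|X\|,\|U\|,\|Z\|,\|V\|$ have bounded fourth moments, and $\mathbb E\|\tau\|^4\le C\delta_x^2$ and $\mathbb E\|\upsilon\|^4\le C\delta_z^2$. Hence

$$
\mathbb E|\mathbb G(h)|\le Cn^{-1/2},\qquad\mathbb E\|\Delta_a\|_{\mathrm{HS}}^2\le C\{n^{-1}+\delta_a^2/(N_a\vee1)\}.
$$

The last term of (S.2) therefore contributes $O(\pi_n)$. If $N_a\ge1$, the term linear in $\Delta_a$ contributes $O(n^{-1/2}+\delta_aN_a^{-1/2})$.

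If $N_x=0$, the centered part of $\Delta_x$ contributes $O(n^{-1/2})$, and

$$
|[h,b]_{\Sigma_x,C_z}|\le c_0\delta_x[h,h]^{1/2}[b,b]^{1/2}\le\tfrac14\mathcal E(\hat\beta)+C\delta_x^2 .
$$

The case $N_z=0$ is the same. Rearranging gives the bound with $q=1/2$. ∎

### S6. Proofs of the Corollaries

For a nonincreasing function $F\ge0$, call $\inf\{\lambda>0:F(\lambda)\le\lambda\}$ its fixed point. The fixed point of a sum lies between the maximum and the sum of the individual fixed points. The fixed point of a minimum is the minimum of the fixed points. Multiplying $F$ by a constant changes its fixed point by at most a constant factor. Since $\lambda_*\le\rho_{111}$, it suffices to evaluate $\Psi$ for small $\lambda$.

**Corollary 1.** We have $m_a(\lambda)\asymp\lambda^{-1/(2\omega_a)}$. Summing first over $l$,

$$
\sum_{\rho_{1kl}>\lambda}k^{2\gamma_x}l^{2\gamma_z}\asymp\lambda^{-1/(2\tilde\omega_z)}\sum_{k\le m_x(\lambda)}k^{2\gamma_x-\omega_x/\tilde\omega_z}
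\asymp\lambda^{-1/\{2(\tilde\omega_x\wedge\tilde\omega_z)\}}\{\log(1/\lambda)\}^{\mathbf 1\{\tilde\omega_x=\tilde\omega_z\}} .
$$

The same formula holds with either $\gamma_a$ set to zero. Expanding the product in $\Psi_0$ gives the four $\varphi$ terms in (5.1). Next,

$$
\Psi_a(\lambda)\asymp\delta_a^2\min\{\lambda^{-\gamma_a/\omega_a},\ \lambda^{-1/(2\tilde\omega_a)}/N_a\},
$$

which gives the remaining terms.

Every power of $1/\lambda$ above has exponent less than one, so averaging over $(0,\lambda)$ changes each term only by a constant factor. Theorem 1(c) therefore gives (5.1), with the second entry of the minimum when replicates are used and the first entry when they are not. If $\delta_a=1$ and $N_a\ge1$, the second entry is never the larger one. ∎

**Corollary 2.** The cubic spline kernel has eigenvalues $\mu_j\asymp j^{-4}$. The $k$th eigenvalue of $\bar C_a$ is at most $\operatorname{tr}(\bar C_a)/k$. The singular value inequality $s_{2k-1}(AB)\le s_k(A)s_k(B)$, applied to the square roots of the two operators, gives $\nu_k^a=O(k^{-5})$.

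Thus $\sum_k(\nu_k^a)^{1/4}<\infty$, and the number of triples with $\mu_j\nu_k^x\nu_l^z>\lambda$ is of order $\lambda^{-1/4}$. By (A3) and the min–max principle, $\rho_k(T)\asymp k^{-4}$.

The computation for Corollary 1, with $\omega_a=5/2$ and $\gamma_a=0$, now gives

$$
\bar\Psi(\lambda)\le C\lambda^{-1/5}\Big\{n^{-1}\log(1/\lambda)+\sum_{a:N_a\ge1}N_a^{-1}\Big\}+\#\{a:N_a=0\}
$$

for small $\lambda$. Theorem 1(c) completes the proof. ∎

**Corollary 3.** Assumptions (A1) and (A2) hold with $\psi_j^y=\phi_j$, $\psi_k^a=k^b\phi_k$ and

$$
\rho_{jkl}=(j^{2\alpha}+k^{2\alpha}+l^{2\alpha})^{-1}(kl)^{-2b}.
$$

Hence $m_a(\lambda)\asymp\lambda^{-1/(2\alpha+2b)}$.

Put $k_0=\lambda^{-1/(2\alpha+4b)}$. All pairs with $k,l\le ck_0$ satisfy $\rho_{1kl}>\lambda$. For a given $k$, at most $\min\{k,\,k_0(k_0/k)^{1+\alpha/b}\}$ values $l\le k$ satisfy it. By symmetry, the number of such pairs is of order $k_0^2=\lambda^{-1/(\alpha+2b)}$.

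Solving (4.1) gives the stated rate. Both exponents are less than one, so Theorem 1(c) shows that $\hat\beta_{\mathcal H}$ attains it. ∎

## References

Cai, T. T. and M. Yuan (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107, 1201–1216.

Chakraborty, A. and V. M. Panaretos (2017). Regression with genuinely functional errors-in-covariates. arXiv:1712.04290.

Chou, C.-C. and J.-M. Chiou (2026). Functional regression with interacting latent mean and variance processes. arXiv:2611.16842.

Dang, H., P. Patil and A. Rinaldo (2026). High-dimensional prediction with covariate measurement error: Minimax rates and spectral instance optimality. arXiv:2612.42617.

Delaigle, A., P. Hall and A. Meister (2008). On deconvolution with repeated measurements. *Ann. Statist.* 36, 665–685.

Fuller, W. A. (1987). *Measurement Error Models*. Wiley.

Jadhav, S. and S. Ma (2020). Functional measurement error in functional regression. *Canad. J. Statist.* 48, 238–258.

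Jin, H., X. Sun and P. Du (2023). Optimal function-on-function regression with interaction between functional predictors. *Statist. Sinica*, doi:10.5705/ss.202020.0480.

Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* 37, 2301–2323.

Lian, H. (2015). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. *J. Multivariate Anal.* 140, 395–402.

Loh, P.-L. and M. J. Wainwright (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.* 40, 1637–1664.

Luo, R. and X. Qi (2019). Interaction model and model selection for function-on-function regression. *J. Comput. Graph. Statist.* 28, 309–322.

Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.* 7, 307–330.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

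Sun, X., P. Du, X. Wang and P. Ma (2018). Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. *J. Amer. Statist. Assoc.* 113, 1601–1611.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yan, S. and F. Yao (2026). Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yuan, M. and T. T. Cai (2010). A reproducing kernel Hilbert space approach to functional linear regression. *Ann. Statist.* 38, 3412–3444.
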